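# Critical Widths for Gradient Attacks on Random Neural Networks with Rough Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Montanari and Wu proved that one gradient step fools a random network with a locally Lipschitz activation, however wide the network is. We ask how rough the activation can be before width starts to matter. Among absolutely continuous activations that are Lipschitz at infinity, the attack succeeds at all widths if and only if $\sigma'$ is locally square integrable. For two-layer networks with a monotone activation in this class, it succeeds if and only if $\|\nabla f(x)\|\ll\|x\|$.

For $\sigma(t)=\operatorname{sign}(t)|t|^\alpha$ with $\alpha\le 1/2$, we find the critical width at every fixed depth. With $l$ hidden layers and input dimension $d$, it is $\exp(\Theta(d^{1/l}))$ for the square root. For the cube root it is $d^3,d^{3/2},d$ when $l=1,2,3$, and $d^{3/4}$ for every $l\ge4$. Above the critical width, an exact line search along the gradient finds no adversarial example within distance $o(\sqrt d)$, although one exists at distance $o(1)$.

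## 1 Introduction

A small change of input is often enough to alter the prediction of a neural network [SZS+14]. One gradient step often finds such a change, a procedure known as the fast gradient sign method (FGSM) [GSS15]. We study its Euclidean version on the random network

$$f(x)=W_{l+1}\,\sigma(W_l\cdots\sigma(W_1x)\cdots).\tag{1}$$

The matrices $W_j\in\mathbb R^{d_j\times d_{j-1}}$ are independent, with i.i.d. $N(0,1/d_{j-1})$ entries, $d_0=d$ and $d_{l+1}=1$. The depth is fixed, the widths $d_1,\dots,d_l$ diverge with $d$, and the input is deterministic with $\|x\|=\sqrt d$.

Put $\tau=\operatorname{sign}f(x)$ and $v=\nabla f(x)/\|\nabla f(x)\|$. The smallest relative perturbation that a line search can achieve is

$$\rho=\inf\{|t|:\ \operatorname{sign}f(x+t\sqrt d\,v)\ne\tau\}.$$

We say that *FGSM succeeds* if, for some deterministic positive $\epsilon_d\to0$, the sign of $f(x-\tau\epsilon_d\sqrt d\,v)$ is $-\tau$ with probability tending to one. We say that *the gradient is masked* if $\mathbb P(\rho\le\epsilon_d)\to0$ for every $\epsilon_d\to0$. Masking rules out every choice of step size, including choices that depend on all the weights.

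Daniely and Schacham [DS20] proved that gradient flow fools random ReLU networks of rapidly decreasing widths. Bubeck, Cherapanamjeri, Gidel and Tachet des Combes [BCGT21] showed that one step suffices for two-layer networks, assuming width $e^{o(d)}$ for smooth activations. Bartlett, Bubeck and Cherapanamjeri [BBC21] treated deep ReLU networks of width at most $\exp(d^c)$. There are also results for lazy training [WUMA22] and for convolutional networks [Dan25, DM26].

The closest work is that of Montanari and Wu [MW22]. They removed all upper bounds on the width, for activations whose derivative is polynomially bounded and almost everywhere continuous. Their theorem suggests that neither width nor smoothness has much to do with the success of the attack.

The attack makes sense for any absolutely continuous $\sigma$, since $f$ is then differentiable at $x$ with probability tending to one. **For which activations is width irrelevant, and what is the critical width for the others?** We have not found this question in the literature. Rough activations have been studied for other purposes. Yang and Schoenholz [YS17] computed mean field gradient growth for $t_+^\alpha$, with an exponent that diverges as $\alpha\downarrow1/2$. Di Lillo, Marinucci, Salvi and Vigogna [DMSV25] showed that Hölder indices multiply across layers at infinite width. Gradient masking is known mainly from experiments [ACW18].

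We call $\sigma$ *admissible* if it is nonconstant and locally absolutely continuous, and $\sigma'$ is bounded outside a compact interval. This allows arbitrary integrable singularities of $\sigma'$, but less growth at infinity than [MW22]. Our contributions are as follows.

**The exact class.** FGSM succeeds for all depths and widths if and only if $\sigma'\in L^2_{\rm loc}$.

**A criterion for two layers.** For every monotone admissible activation, one explicit integral decides whether FGSM succeeds. For the square root, the subexponential width condition of [BCGT21] is necessary and sufficient.

**Thresholds at every depth.** For odd power activations we determine the critical width, with no logarithmic gap. The answer has three regimes, and the two-layer criterion carries over only to the first.

**Masking without robustness.** Clipping $\sigma'$ in the backward pass restores the attack at all widths.

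Section 2 states the two-layer result, which is proved in Section 3. Sections 4 and 5 treat deeper networks. Supporting lemmas are proved in the appendix.

### 1.1 Notations

Limits are taken as $d\to\infty$, and $Z,Z'$ are independent standard normals. Functions and products of vectors act entrywise. For $w\in\mathbb R^n$, we write $\|w\|_{\rm av}=\|w\|/\sqrt n$, and $\Pi_w^\perp$ is the projector onto $w^\perp$. The forward pass is $h_0=x$, $g_j=W_jh_{j-1}$, $h_j=\sigma(g_j)$, and we set $\nu_j=\|h_{j-1}\|_{\rm av}$. Define positive constants by $\bar\nu_1=1$ and $\bar\nu_{j+1}^2=\mathbb E\sigma(\bar\nu_jZ)^2$.

Random variables converge in probability unless stated otherwise, and $a\ll b$ means $a/b\to0$. We write $X\lesssim Y$ if, with probability tending to one, $X\le KY$ for some $K=O_P(1)$ that does not depend on the step size or on any other free parameter. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

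## 2 Random two-layer networks

Take $l=1$, write $m=d_1$, and define

$$\Lambda_d=\mathbb E\min\{m,\ \sigma'(Z)^2/d\}.$$

**Theorem 2.1.** *Let $\sigma$ be admissible.*

1. *For every $\epsilon_d\to0$ and all $c,\eta>0$,*
$$\mathbb P\Big(\|\nabla f(x)\|\ge c\|x\|\ \text{ and }\sup_{|t|\le\epsilon_d}|f(x+t\sqrt d\,v)-f(x)|>\eta\Big)\to0.$$
*In particular, the gradient is masked if $\Lambda_d\to\infty$.*
2. *If $\sigma$ is monotone, the following are equivalent: (a) FGSM succeeds; (b) $\rho\to0$; (c) $\|\nabla f(x)\|/\|x\|\to0$; (d) $\Lambda_d\to0$.*
3. *FGSM succeeds for every diverging sequence $m(d)$ if and only if $\sigma'\in L^2_{\rm loc}$.*

**Remark 2.1.** Let $\sigma(t)$ be $t_+^\alpha$ or $\operatorname{sign}(t)|t|^\alpha$. Condition (d) always holds for $1/2<\alpha\le1$. It reads $\log m\ll d$ for $\alpha=1/2$, and $m\ll d^{1/(1-2\alpha)}$ for $\alpha<1/2$.

**Remark 2.2.** Since $\min\{m,\sigma'^2/d\}\le\sqrt{m/d}\,|\sigma'|$, dominated convergence gives (d) whenever $m=O(d)$. Thus no monotone admissible activation protects a two-layer network of proportional width.

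### 2.1 Proof technique

We first give the heuristic. Write $f(x)=m^{-1/2}\langle z,\sigma(g)\rangle$, let $B=\|z\sigma'(g)\|_{\rm av}^2\approx\|\nabla f(x)\|^2$, and let $e$ be the unit vector along $z\sigma'(g)$. A step of relative length $t$ moves the preactivations to approximately

$$g+tu+t\sqrt d\,e,$$

where $u$ is an independent standard Gaussian vector. The last term is the signal. The noise $tu$ smooths $\sigma$ at scale $t$, so the output should move by about

$$\sqrt{d/B}\ \cdot\ t\,\mathbb E[\sigma'(Z)\sigma'(Z+tZ')].$$

The second factor vanishes as $t\to0$ for every admissible $\sigma$, so the attack needs $B\ll d$. If $\sigma'\notin L^2_{\rm loc}$, then $B$ grows with the width. The gradient is increasingly spent on neurons whose large slopes the noise erases.

Gaussian conditioning, this three-term decomposition, and their combination with Stein's lemma and empirical process bounds come from [MW22]. We need estimates of a different kind: they must tolerate $\sigma'\notin L^2_{\rm loc}$, and hold uniformly over steps on which $f$ is far from linear.

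## 3 Proof of Theorem 2.1

We set up the conditioning for arbitrary depth, since it is used again later. Let $\psi$ be either $\sigma'$ or its clipped version $\max\{-M,\min\{\sigma',M\}\}$, with $M>0$ fixed. Let $\nabla_\psi f(x)$ be the result of backpropagation with $\psi$ in place of $\sigma'$. Starting from $y_l=\sqrt{d_l}\,W_{l+1}^\top$, define

$$B_j=\|\psi(g_j)y_j\|_{\rm av}^2,\qquad e_j=\frac{\psi(g_j)y_j}{\sqrt{d_jB_j}},\qquad y_{j-1}=\sqrt{d_{j-1}}\,W_j^\top e_j.$$

If $B_j=0$, let $e_j$ be a fixed unit vector. Then

$$\nabla_\psi f(x)=\sqrt{B_1\cdots B_l}\ y_0/\sqrt d.\tag{2}$$

**Lemma 3.1.** *On an enlarged probability space there are standard Gaussian vectors $z_0,\dots,z_l$ and matrices $U_1,\dots,U_l$, independent of each other and of $(g_1,\dots,g_l)$, with the following properties. We have $y_j=z_j+\zeta_jh_j$ for scalars $\zeta_j$, with $\zeta_l=0$. For $1\le j\le l$ and every $p\perp h_{j-1}$,*

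$$\sqrt{d_{j-1}}\,W_jp=U_jp+\big(\langle z_{j-1},p\rangle-\langle e_j,U_jp\rangle\big)e_j.$$

*The variables $f(x),y_j,e_j,B_j$ are measurable with respect to the sigma algebra $\mathcal F$ generated by all the $g_j$ and $z_j$.*

**Lemma 3.2.** *Consider the following cases, with $\sigma$ admissible:*

- *(A) $\psi$ is clipped, or $\psi=\sigma'\in L^2_{\rm loc}$;*
- *(B) $\psi=\sigma'$, $\sigma(t)=\operatorname{sign}(t)|t|^\alpha$ with $0<\alpha\le1/2$, and all hidden widths equal $m$;*
- *(C) $\psi=\sigma'$ and $l=1$.*

*In each case $\nu_j\to\bar\nu_j$, and $f(x)$ converges in law to $N(0,\bar\nu_{l+1}^2)$. For $1\le j\le l$, the variables $1/B_j$, $\langle e_j,g_j\rangle$ and $\sqrt{d_j}\,\zeta_j$ are $O_P(1)$. In case (A), $B_j\to\mathbb E\psi(\bar\nu_jZ)^2$. In case (B), $B_j\asymp b_m$, where $b_m=m^{1-2\alpha}$ for $\alpha<1/2$ and $b_m=\log m$ for $\alpha=1/2$.*

Let $x'$ be another input, with forward pass $g_j',h_j'$. For $1\le j\le l+1$, define $a_j,p_j,R_j$ by

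$$h_{j-1}'=a_jh_{j-1}+\sqrt{d_{j-1}}\,p_j,\qquad p_j\perp h_{j-1},\qquad R_j=\langle z_{j-1},p_j\rangle-\langle e_j,U_jp_j\rangle,$$

omitting the last term when $j=l+1$. Lemma 3.1 gives the exact identities

$$g_j'=a_jg_j+U_jp_j+R_je_j,\qquad f(x')=a_{l+1}f(x)+R_{l+1},\tag{3}$$

$$R_{j+1}=d_j^{-1/2}\langle z_j,h_j'-a_{j+1}h_j\rangle-\langle e_{j+1},U_{j+1}p_{j+1}\rangle,\tag{4}$$

$$\|h_j'-h_j\|_{\rm av}^2=(a_{j+1}-1)^2\nu_{j+1}^2+\|p_{j+1}\|^2.\tag{5}$$

If $x'$ is $\mathcal F$-measurable, then $p_j$ is determined by $\mathcal F$ and $U_1,\dots,U_{j-1}$. In that case

$$U_jp_j=\|p_j\|u_j,\quad\text{with }u_j\text{ standard Gaussian and independent of }\mathcal F.\tag{6}$$

We parametrize the gradient line by $x_t=x+ty_0$. Since $\langle y_0,x\rangle=\sqrt d\,\langle e_1,g_1\rangle$, we have $\|y_0\|/\sqrt d\to1$. For $x'=x_t$, with error terms independent of $t$,

$$a_1=1+t\,O_P(d^{-1/2}),\qquad p_1=t\,\Pi_x^\perp z_0/\sqrt d,\qquad R_1=t\sqrt d\,(1+o_P(1)).\tag{7}$$

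The next lemma describes the response of one layer.

**Lemma 3.3.** *Let $\sigma$ be admissible. Let $g,z,u\in\mathbb R^n$ be independent, with $z,u$ standard Gaussian and $g\sim N(0,\nu(n)^2I)$, where $\nu(n)\to\nu>0$. Put*

$$\Delta=\sigma\big(ag+\gamma u+sn^{-1/2}\psi(g)(z+\zeta\sigma(g))\big)-\sigma(g),\qquad \Phi_\psi(a,\gamma,s,\zeta)=n^{-1/2}\langle z,\Delta\rangle.$$

*Fix $S<\infty$ and $\delta_n\to0$. The following hold uniformly over $|a-1|,|\gamma|,|\zeta|\le\delta_n$.*

1. *In case (A), uniformly over $|s|\le S$, we have $\Phi_\psi=s\,\mathbb E[(\psi\sigma')(\nu Z)]+o_P(1)$ and $\|\Delta\|_{\rm av}=o_P(1)$.*
2. *Uniformly over $|s|\le S|\gamma|$, we have $\Phi_{\sigma'}(a,\gamma,s,0)=o_P(1)$.*

We also need an elementary bound. Let $\hat B=\|z\sigma'(g)\|_{\rm av}^2$ with $g,z$ as above, and let $\Lambda(b)=\mathbb E\min\{n,\sigma'(\nu(n)Z)^2/b\}$. Integrating over $z$ gives

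$$\mathbb Ee^{-\hat B/b}=\big(\mathbb E(1+2X)^{-1/2}\big)^n,\qquad X=\sigma'(\nu(n)Z)^2/(nb).$$

Since $\frac25\min(1,X)\le1-(1+2X)^{-1/2}\le\min(1,X)$, we obtain

$$1-\Lambda(b)\le\mathbb Ee^{-\hat B/b}\le e^{-2\Lambda(b)/5}.\tag{8}$$

### Proof of the first claim

Now $l=1$ and $\psi=\sigma'$. Take $u=U_1\Pi_x^\perp z_0/\|\Pi_x^\perp z_0\|$, which does not depend on $t$. By (3) and (7),

$$f(x_t)-f(x)=\Phi_{\sigma'}(a_1,\gamma,s,0),\qquad\gamma=t(1+o_P(1)),\qquad s=t\sqrt{d/B_1}\,(1+o_P(1)).\tag{9}$$

By (2), $\|\nabla f(x)\|^2=B_1(1+o_P(1))$. Outside an event of vanishing probability, $\|\nabla f(x)\|\ge c\sqrt d$ therefore implies $|s|\le2|\gamma|/c$ for all $t$. Lemma 3.3(2) gives the stated limit.

If $\Lambda_d\to\infty$, then $B_1/d\to\infty$ by (8). The limit law of $f(x)$ has no atom at zero, so the gradient is masked.

### Proof of the second claim

Clearly (a) implies (b). The first claim shows that (b) implies (c), and (8) shows that (c) and (d) are equivalent.

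Assume (c). Changing the signs of $\sigma$ and $W_2$ if necessary, suppose $\sigma'\ge0$. Choose $\epsilon_d\to0$ so slowly that $\epsilon_d\sqrt{d/B_1}\to\infty$. For the corresponding FGSM step, (9) holds with $-\tau s\to\infty$.

For all real $y$ and $z$, the function $w\mapsto z\sigma(y+wz)$ is nondecreasing. Fix $S>0$ and put $\tilde\psi=\min(\sigma',1)$. When $-\tau s\ge S$, termwise comparison and Lemma 3.3(1) give

$$-\tau\,\Phi_{\sigma'}(a_1,\gamma,s,0)\ \ge\ -\tau\,\Phi_{\tilde\psi}(a_1,\gamma,-\tau S,0)=S\,\mathbb E[(\tilde\psi\sigma')(Z)]+o_P(1).$$

The expectation is positive, $S$ is arbitrary, and $f(x)=O_P(1)$. This proves (a).

### Proof of the third claim

If $\sigma'\notin L^2_{\rm loc}$, monotone convergence lets us choose $m(d)$ with $\Lambda_d\ge d$. The gradient is then masked. The converse is the case $l=1$ of Theorem 4.1 below. ∎

## 4 Random multi-layer networks

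We begin with the attacks that work at every width. Let $v_\psi=\nabla_\psi f(x)/\|\nabla_\psi f(x)\|$.

**Theorem 4.1.** *Let $\sigma$ be admissible and let the widths diverge at arbitrary rates. Suppose that $\psi$ is clipped, or that $\psi=\sigma'\in L^2_{\rm loc}$. Then, for each fixed $S>0$,*

$$f(x-\tau Sv_\psi)=f(x)-\tau\kappa S+o_P(1),\qquad \kappa=\prod_{j=1}^l\frac{\mathbb E[(\psi\sigma')(\bar\nu_jZ)]}{\mathbb E[\psi(\bar\nu_jZ)^2]^{1/2}}>0.$$

*If $\sigma'\in L^2_{\rm loc}$, FGSM succeeds. Otherwise, the distance from $x$ to the set $\{\operatorname{sign}f=-\tau\}$ tends to zero.*

Changing the derivative in the backward pass is the device of [ACW18]. Here it shows that the networks in the next theorem are vulnerable even when their gradient is masked.

For $0<\alpha\le1/2$, put

$$q=1-2\alpha,\qquad H=\alpha+\tfrac12=1-\tfrac q2.$$

Define $d_*(m)=(\log m)^l$ if $\alpha=1/2$. For $\alpha<1/2$, define $d_*(m)=m^\lambda$, where

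$$\lambda=\begin{cases}
lq, & (l-1)q<1,\ 2H^l\ge1\quad\text{(regime I)},\\[4pt]
lq-\dfrac{(1-2H^l)(1-(l-1)q)}{2H^l-\alpha}, & (l-1)q<1,\ 2H^l<1\quad\text{(regime II)},\\[8pt]
1+q, & (l-1)q\ge1\quad\text{(regime III)}.
\end{cases}$$

**Theorem 4.2.** *Let $\sigma(t)=\operatorname{sign}(t)|t|^\alpha$ with $0<\alpha\le1/2$, and let $d_1=\dots=d_l=m\to\infty$.*

1. *If $d\ll d_*(m)$, the gradient is masked. Indeed, for every $\epsilon_d\to0$,*
$$\sup_{|t|\le\epsilon_d}|f(x+t\sqrt d\,v)-f(x)|\to0.$$
2. *If $d\gg d_*(m)$ and $(l-1)q<1$, FGSM succeeds.*
3. *If $d\gg d_*(m)$ and $(l-1)q\ge1$, then $\rho\to0$.*

**Remark 4.1.** By Lemma 3.2, $\|\nabla f(x)\|^2\asymp b_m^l$. For the square root and in regime I, the threshold is thus the two-layer criterion $\|\nabla f(x)\|\ll\|x\|$.

In regime II the attack survives beyond that point. The layers amplify noise so quickly that a shorter step can have a larger effect. For $\alpha=1/6$ and $l=2$, the critical width is $d^{39/50}$, whereas the gradient norm would predict $d^{3/4}$.

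**Remark 4.2.** In regime III the threshold no longer depends on depth. Below it, a small step overwrites the first hidden layer. As $f$ is odd, the two directions along the gradient line then give opposite labels. We prove that one of them works, but do not claim that it is the descent direction.

**Remark 4.3.** Theorem 4.2 does not address unequal widths or the critical window $d\asymp d_*(m)$.

## 5 Proofs of Theorems 4.1 and 4.2

### 5.1 Proof of Theorem 4.1

The perturbed input is $x_t$ with $t=-\tau S/\|y_0\|$, so (6) applies. Let $\kappa_j$ be the $j$-th factor of $\kappa$. We claim that

$$a_j\to1,\qquad\|p_j\|\to0,\qquad R_j=-\tau S\kappa_1\cdots\kappa_{j-1}+o_P(1).$$

For $j=1$ this is (7). Given the claim for $j$, apply Lemma 3.3(1) conditionally on $\nu_j$, with parameters $(a_j,\|p_j\|,R_j/\sqrt{B_j},\zeta_j)$. They may be random because the lemma is uniform. We obtain

$$\|h_j'-h_j\|_{\rm av}\to0,\qquad d_j^{-1/2}\langle z_j,h_j'-h_j\rangle=\kappa_jR_j+o_P(1).$$

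Both $d_j^{-1/2}\langle z_j,h_j\rangle$ and, for $j<l$, $\langle e_{j+1},u_{j+1}\rangle$ are $O_P(1)$. Hence (4) and (5) give the claim for $j+1$, and (3) gives the expansion.

If $\sigma'\in L^2_{\rm loc}$, let $S\to\infty$ slowly enough by a diagonal argument. Otherwise, $\psi\sigma'\ge\psi^2$ shows that $\kappa\to\infty$ with the clipping level $M$. Taking $S$ arbitrarily small and then $M$ large proves the last assertion. ∎

### 5.2 Proof of Theorem 4.2

Take $\psi=\sigma'$. The coefficients in (3) depend on later layers through the gradient, so we first treat them as free parameters. For $\theta=(a,p,\beta,\xi)$, put

$$g_j(\theta)=ag_j+U_jp+\sigma'(g_j)(\beta z_j+\xi h_j),\qquad h_j(\theta)=\sigma(g_j(\theta)).$$

Then $g_j=g_j(\theta^0)$ and $g_j'=g_j(\theta_j)$, where

$$\theta^0=(1,0,0,0),\qquad\theta_j=(a_j,p_j,\beta_j,\beta_j\zeta_j),\qquad\beta_j=R_j/\sqrt{mB_j}.$$

Define parameter sets, with the Euclidean metric, by

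$$\mathcal P_1=\{t\Pi_x^\perp z_0/\sqrt d:|t|\le1\},\qquad\Theta_j=[-2,2]\times\mathcal P_j\times[-2,2]^2,$$

$$\mathcal P_{j+1}=\{\Pi_{h_j}^\perp h_j(\theta)/\sqrt m:\theta\in\Theta_j\}.$$

Each $\mathcal P_j$ contains $0$. Let $\mathcal H_j$ be generated by $z_0$ and $(g_i,z_i,U_i)_{i<j}$. It determines $\Theta_j$ and $\nu_j$. Given $\mathcal H_j$, the $m$ rows of $(g_j,z_j,U_j)$ are i.i.d.

For a fixed $\theta$, Stein's lemma gives

$$m^{-1/2}\langle z_j,h_j(\theta)\rangle=\sqrt m\,\beta J_j(\theta)+\mathbb G_j(\theta),\qquad J_j(\theta)=\mathbb E\big[\sigma'(g_{j,1})\sigma'(g_j(\theta)_1)\mid\mathcal H_j\big].\tag{10}$$

Here $\mathbb G_j$ is conditionally a centered empirical process, and the mean term is read as zero when $\beta=0$.

The perturbation smooths the singularity of $\sigma'$ at the scale

$$T(\theta)=\max\{\|p\|,|\beta|^{1/(2-\alpha)}\}.$$

Write $T_j=T(\theta_j)$. Put $L(T)=T^{-q}$ for $\alpha<1/2$ and $L(T)=\log(e/T)$ for $\alpha=1/2$.

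**Lemma 5.1.** *Uniformly over $\theta,\theta'\in\Theta_j$ and $p\in\mathcal P_j$,*

$$\|h_j(\theta)-h_j(\theta')\|_{\rm av}\lesssim\|\theta-\theta'\|^\alpha,\qquad|\mathbb G_j(\theta)-\mathbb G_j(\theta')|\lesssim\|\theta-\theta'\|^{\alpha/2},\qquad|\langle e_j,U_jp\rangle|\lesssim\|p\|^{1/2}.$$

**Lemma 5.2.** *$J_j(\theta)$ is a deterministic function of $(\nu_j,a,\|p\|,\beta,\xi)$, continuous where $\nu_j>0$ and $T(\theta)>0$. Uniformly over $a\in[3/4,2]$, $|\xi|\le|\beta|/2$ and $0<T(\theta)\le1$, we have $J_j(\theta)\asymp L(T(\theta))$.*

**Lemma 5.3.**

1. *Uniformly over $\theta\in\Theta_j$ with $m^{-2/3}\le T(\theta)\le1/2$, and over $|a'|\le2$, we have $\|h_j(\theta)-a'h_j\|_{\rm av}\gtrsim T(\theta)^H$.*
2. *Let $\alpha<1/2$ and let $x'$ be $\mathcal F$-measurable. If $a_j\to1$ and $T_j\lesssim\delta$ for a deterministic $\delta\to0$, then $\|p_{j+1}\|\lesssim\delta^H$.*

We now derive the recursion behind the first two claims. Cauchy–Schwarz gives $|R_j|\lesssim\sqrt m\,\|p_j\|$ for $2\le j\le l$, so

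$$|\beta_j|\lesssim\|p_j\|/\sqrt{b_m}\qquad(2\le j\le l).\tag{11}$$

Consider $x'=x_t$ for all $|t|\le2\epsilon_d$, where

$$\epsilon_d\to0,\qquad\epsilon_d\sqrt{d/(mb_m)}\to0.\tag{12}$$

By (7), $\sup_tT_1\to0$ and $\|\theta_1-\theta^0\|\lesssim T_1$. Induction using Lemma 5.1, (5) and (11) shows that, with probability tending to one, $\theta_j\in\Theta_j$ for all these $t$, and

$$\|\theta_j-\theta^0\|\lesssim T_1^{\alpha^{j-1}},\qquad|a_{l+1}-1|\lesssim T_1^{\alpha^l}.\tag{13}$$

In particular, $\sup_tT_j\to0$. By (4) and (10),

$$R_{j+1}=\frac{J_j(\theta_j)}{\sqrt{B_j}}R_j+\mathbb G_j(\theta_j)-a_{j+1}\mathbb G_j(\theta^0)-\langle e_{j+1},U_{j+1}p_{j+1}\rangle.\tag{14}$$

Since $\mathbb G_j(\theta^0)=O_P(1)$, Lemmas 5.1 and 5.2 yield, with $c=\alpha^l/2$ and uniformly in $t$,

$$\boxed{\ R_{j+1}=Q_jR_j+E_j,\qquad Q_j\asymp L(T_j)/\sqrt{b_m},\qquad|E_j|\lesssim T_1^c.\ }\tag{15}$$

The gain $Q_j$ is positive, and $Q_jR_j$ is read as zero if $R_j=0$.

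For $\alpha<1/2$ we have $Q_j\asymp(\sqrt m\,T_j)^{-q}$. Also $|R_j|\lesssim m^{1-\alpha}T_j^{2-\alpha}$, so $Q_j|R_j|\lesssim\sqrt m\,T_j^{1+\alpha}$. Thus $Q_j\lesssim1$ when $T_j\ge m^{-1/2}$, while $Q_j|R_j|\lesssim m^{-\alpha/2}$ otherwise. In both cases,

$$|R_{j+1}|\lesssim|R_j|+o_P(1)\qquad(\alpha<1/2).\tag{16}$$

Lemma 5.3 suggests that the scales evolve as $T\mapsto T^H$. For $\alpha<1/2$, we therefore define the predicted response

$$\Psi(T)=T\min\{\sqrt d,(mT)^{1-\alpha}\}\prod_{j=1}^l\big(\sqrt m\,T^{H^{j-1}}\big)^{-q}.\tag{17}$$

**Lemma 5.4.** *Let $\alpha<1/2$.*

1. *If $d\ll m^\lambda$, then $\Psi\to0$ uniformly on $[m^{-1/2},\delta]$ for every sequence $\delta\to0$.*
2. *If $d\gg m^\lambda$ and $(l-1)q<1$, there is a sequence $\delta\to0$ with $\delta\ge m^{-1/2}$ and $\Psi(\delta)\to\infty$.*

#### Proof of the first claim

In every regime $d_*(m)=O(mb_m)$, so (12) holds for every $\epsilon_d\to0$. By (3) and (13), it suffices to prove $\sup_t|R_{l+1}|\to0$.

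Whenever $T_1\ge m^{-1/2}$, repeated use of Lemma 5.3(1) gives

$$T_j\gtrsim T_1^{H^{j-1}}\ge m^{-1/2}.\tag{18}$$

At each step the hypothesis $T_j\ge m^{-2/3}$ holds with probability tending to one, simultaneously for these $t$.

*The case $\alpha<1/2$.* If $T_1<m^{-1/2}$, the bound preceding (16) gives $R_2=o_P(1)$. Then (16) gives $R_{l+1}=o_P(1)$.

Suppose $T_1\ge m^{-1/2}$. From $|R_1|\asymp\sqrt d\,\|p_1\|\asymp m^{1-\alpha}|\beta_1|$ we get

$$|R_1|\asymp T_1\min\{\sqrt d,(mT_1)^{1-\alpha}\}.$$

By (18), $Q_j\lesssim(\sqrt m\,T_1^{H^{j-1}})^{-q}\le1$. Iterating (15) gives $|R_{l+1}|\lesssim\Psi(T_1)+T_1^c$. This tends to zero uniformly by Lemma 5.4(1).

*The case $\alpha=1/2$.* We have $|R_1|\lesssim\sqrt d\,T_1$. If $T_1\ge m^{-1/2}$, then $L(T_j)\lesssim L(T_1)$ by (18), and (15) gives

$$|R_{l+1}|\lesssim\Big(\sqrt{d/(\log m)^l}\ T_1+T_1^c\Big)L(T_1)^l\to0$$

uniformly.

If $T_1<m^{-1/2}$, then $|R_1|\lesssim m^{-1/4}$. Using $T_j\ge|\beta_j|^{2/3}$ and $B_j\asymp\log m$ in (15), we obtain

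$$|R_{j+1}|\lesssim|R_j|\big(\log m+\log_+(1/|R_j|)\big)+m^{-c/2}.$$

By induction, each $|R_j|$ is $\lesssim$ a negative power of $m$. This proves the claim.

#### Proof of the second claim

The FGSM step is $x_t$ with $t=-\tau\epsilon_d\sqrt d/\|y_0\|$, which is $\mathcal F$-measurable. By (3) and (13), it suffices to choose $\epsilon_d$ satisfying (12) so that $-\tau R_{l+1}\to\infty$.

*The case $\alpha=1/2$.* Choose $\epsilon_d\to0$ with $(\log m)^{l/2}\ll\epsilon_d\sqrt d\le(\log m)^l$. Then (12) holds. Since $Q_j\gtrsim(\log m)^{-1/2}$, induction in (15) gives

$$-\tau R_j\gtrsim\epsilon_d\sqrt d\,(\log m)^{-(j-1)/2}.$$

The right side diverges for each $j\le l+1$, so it absorbs the errors $E_j$.

*The case $\alpha<1/2$.* Take $\delta$ from Lemma 5.4(2), and set

$$\epsilon_d=\delta\min\{1,(m\delta)^{1-\alpha}/\sqrt d\},\qquad\bar Q_j=\big(\sqrt m\,\delta^{H^{j-1}}\big)^{-q}\le1.$$

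Then (12) holds, $\|p_1\|\lesssim\delta$, $|\beta_1|\lesssim\delta^{2-\alpha}$, and $\epsilon_d\sqrt d\,\bar Q_1\cdots\bar Q_l=\Psi(\delta)\to\infty$.

In particular $|R_1|\to\infty$, so (16) gives $|R_j|\lesssim|R_1|$. Hence $|\beta_j|\lesssim\delta^{2-\alpha}$ for every $j$. Lemma 5.3(2) now gives $T_j\lesssim\delta^{H^{j-1}}$ by induction, and therefore $Q_j\gtrsim\bar Q_j$. A final induction in (15) yields

$$-\tau R_j\gtrsim\epsilon_d\sqrt d\,\bar Q_1\cdots\bar Q_{j-1}\ge\Psi(\delta)\to\infty.$$

#### Proof of the third claim

Here $\alpha<1/2$, $l\ge3$ and $d\gg mb_m$. Thus $t_0=\sqrt{mB_1/d}\to0$. Choose a deterministic $\epsilon_d\to0$ with $t_0/\epsilon_d\to0$, and consider the $\mathcal F$-measurable inputs

$$x^\pm=\pm(t_0/\epsilon_d)x+t_0y_0.$$

The points $x_{\epsilon_d}$ and $x_{-\epsilon_d}$ are positive multiples of $x^+$ and $-x^-$, respectively. Since $f$ is odd and positively homogeneous, it suffices to prove $\mathbb P(f(x^+)f(x^-)>0)\to1$.

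Put $\theta_1^*=(0,0,1,0)$, and $\theta_j^*=(0,p_j^+,0,0)$ for $j\ge2$. We claim that $\|\theta_j^\pm-\theta_j^*\|\to0$, and that $\|p_j^+\|$ has a positive constant limit for $j\ge2$.

For $j=1$ this follows as in (7). Given the claim for $j<l$, Lemma 5.1 shows that $\|h_j^\pm-h_j(\theta_j^*)\|_{\rm av}\to0$. By (6),

$$h_1(\theta_1^*)=\sigma(z_1\sigma'(g_1)),\qquad h_j(\theta_j^*)=\|p_j^+\|^\alpha\sigma(u_j)\quad(j\ge2).$$

By the law of large numbers and oddness, $\|h_j(\theta_j^*)\|_{\rm av}$ has a positive constant limit and $\langle h_j(\theta_j^*),h_j\rangle/m\to0$. It follows that $a_{j+1}^\pm\to0$, that $\|p_{j+1}^+-p_{j+1}^-\|\to0$, and that $\|p_{j+1}^+\|$ has a positive constant limit. Finally, (11) gives $\beta_{j+1}^\pm\to0$, completing the induction.

By Lemma 5.2, $J_j(\theta_j^\pm)\to c_j$, with the same constant for both signs. Equation (14) and Lemma 5.1 give

$$R_2^\pm=(c_1+o_P(1))\sqrt m,\qquad R_{j+1}^\pm=(c_j+o_P(1))R_j^\pm/\sqrt{B_j}+O_P(1).$$

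Let $D=c_1\cdots c_l\sqrt{m/(B_2\cdots B_l)}$. It is $\mathcal F$-measurable, and it is $O_P(1)$ because $(l-1)q\ge1$. Apply (10) in the last layer, using $B_l\to\infty$ and $\mathbb G_l(\theta_l^\pm)-\mathbb G_l(\theta_l^*)\to0$. For a constant $c_*>0$, we get

$$f(x^\pm)=D+c_*m^{-1/2}\langle z_l,\sigma(u_l)\rangle+o_P(1).$$

Given $\mathcal F$, the second term is a sum of independent centered variables. By the Berry–Esseen theorem, its conditional distribution function converges uniformly, in probability, to that of a nondegenerate Gaussian. The leading expression, which is common to both signs, is therefore bounded away from zero in probability. So the two signs agree with probability tending to one. ∎

## Appendix A. Proofs of the supporting lemmas

We use two standard bounds. All the processes below are continuous in their parameters, so their suprema are measurable.

**(E1)** Let $\mathcal V$ be a vector space of functions of dimension at most four, let $\phi$ be monotone, and let $w_1,w_2$ be fixed functions. Suppose a subclass of $\{w_1(\phi\circ k-w_2):k\in\mathcal V\}$ has envelope $F$. Then its centered, $\sqrt n$-normalized empirical process has expected supremum norm at most $C\|F\|_{L^2}$, with $C$ universal [VW96, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1].

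**(E2)** Suppose $X$ has sub-Gaussian increments for a semimetric $\varrho$ with packing numbers $N(r)$. Then

$$\mathbb E\sup_{\varrho(\theta,\theta')\le\delta}|X_\theta-X_{\theta'}|\le C\int_0^\delta\sqrt{\log N(r)}\,dr$$

[VW96, Corollary 2.2.8]. For an empirical process, this expectation is at most twice that of its Rademacher symmetrization [VW96, Lemma 2.3.1].

### A.1 Proof of Lemma 3.1

Reveal $g_1,\dots,g_l$ in order. Since $h_{j-1}$ is independent of $W_j$, we can write

$$\sqrt{d_{j-1}}\,W_j\Pi_{h_{j-1}}^\perp=V_j\Pi_{h_{j-1}}^\perp,$$

with standard Gaussian matrices $V_j$ independent of each other and of $(g_1,\dots,g_l,W_{l+1})$. The vector $e_j$ is a function of the latter variables and of $V_{j+1},\dots,V_l$.

With fresh standard Gaussian vectors $w_j$, put

$$z_l=y_l,\qquad z_{j-1}=V_j^\top e_j,\qquad U_j=\Pi_{e_j}^\perp V_j+e_jw_j^\top.$$

Given the forward pass, $W_{l+1}$ and $(V_i,w_i)_{i>j}$, the pair $(z_{j-1},U_j)$ has independent standard Gaussian entries. Downward induction gives the asserted independence.

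The formula for $W_jp$ follows from $V_j=\Pi_{e_j}^\perp U_j+e_jz_{j-1}^\top$. Finally,

$$\Pi_{h_{j-1}}^\perp y_{j-1}=\Pi_{h_{j-1}}^\perp z_{j-1},\qquad\langle y_{j-1},h_{j-1}\rangle=\sqrt{d_{j-1}}\,\langle e_j,g_j\rangle.\tag{19}$$

These identities give the form of $y_j$ and, by downward induction, the measurability. ∎

### A.2 Proof of Lemma 3.2

Given the earlier layers, $g_j\sim N(0,\nu_j^2I)$. For $\nu\in[\bar\nu/2,2\bar\nu]$, the $N(0,\nu^2)$ density is at most four times the $N(0,4\bar\nu^2)$ density. This gives the uniform integrability needed to apply the weak law of large numbers conditionally. Induction yields $\nu_j\to\bar\nu_j$, and with it the limit law of $f(x)$.

In cases (A) and (B) we use downward induction, starting from $\zeta_l=0$. Suppose $\zeta_j=O_P(d_j^{-1/2})$. Then

$$\big|\sqrt{B_j}-\|\psi(g_j)z_j\|_{\rm av}\big|\le|\zeta_j|\,\|\psi(g_j)h_j\|_{\rm av}.$$

In case (A) the right side tends to zero, and the law of large numbers gives the limit of $B_j$.

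In case (B), $|\sigma'\sigma|(t)=\alpha|t|^{-q}$ with $q=1-2\alpha<1$. Since $\max_i|g_{j,i}|^{-1}=O_P(m)$ and $\mathbb E|Z|^{-q}<\infty$, we have $\|\sigma'(g_j)h_j\|_{\rm av}^2=O_P(m^q)$. The right side again tends to zero. For fixed $K>0$, direct integration gives

$$\Lambda(Kb_m)\to C_jK^{-1/(2-2\alpha)},\qquad 0<C_j<\infty.$$

Applying (8) conditionally, with $K$ large and with $K$ small, proves $B_j\asymp b_m$.

In both cases $t\mapsto t\psi(t)$ is square integrable under every Gaussian law. Hence

$$\langle e_j,g_j\rangle=\frac{\langle g_j\psi(g_j),z_j\rangle+\zeta_j\langle g_j\psi(g_j),h_j\rangle}{\sqrt{d_jB_j}}=O_P(1).$$

Now (19) and $\langle z_{j-1},h_{j-1}\rangle=O_P(\sqrt{d_{j-1}})$ give the bound on $\zeta_{j-1}$.

In case (C), $B_1\ge\|z_1\min(|\sigma'(g_1)|,1)\|_{\rm av}^2$, which has a positive limit. Given $g_1$ and $|z_1|$, the variable $\langle e_1,g_1\rangle$ is a Rademacher sum. Separating the coordinates of $g_1$ outside a large compact interval, its variance is

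$$\sum_ie_{1,i}^2g_{1,i}^2\le C+C\|z_1g_1\|_{\rm av}^2/B_1=O_P(1).\qquad∎$$

### A.3 Proof of Lemma 3.3

In this proof $g,z,u,\Delta$ denote single coordinates. Put $\omega(\delta)=\sup_y\int_y^{y+\delta}|\sigma'|$. Admissibility gives $\omega(\delta)\to0$ as $\delta\to0$, and subadditivity gives $\omega(\delta r)\le\omega(\delta)(1+r)$. Moreover, $\sigma$ is a difference of two nondecreasing functions with modulus at most $\omega$.

*Fluctuations.* In part 1, set

$$Y=|g|+|u|+|\psi(g)|(|z|+|\sigma(g)|).$$

In part 2, integrability gives $n\mathbb P(|\sigma'(g)|>n)\to0$. We may thus replace $\psi=\sigma'$ by $\psi_n=\sigma'\mathbf 1\{|\sigma'|\le n\}$, and set

$$Y=|g|+|u|+S|z\psi_n(g)|/\sqrt n.$$

Since $\mathbb E\psi_n(g)^2/n\le\mathbb E|\sigma'(g)|$, the quantity $\mathbb E(1+z^2)(1+Y)^2$ is bounded in both parts. Also

$$|\Delta|\le\omega(\delta_n+S/\sqrt n)(1+Y).$$

This proves the assertion about $\|\Delta\|_{\rm av}$.

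The arguments of $\sigma$ lie in a fixed function space of dimension at most four. Applying (E1) to each monotone part of $\sigma$ gives $\sup|\Phi-\sqrt n\,\mathbb Ez\Delta|\to0$. It remains to compute the mean.

*The mean in part 2.* If $\gamma=0$, then $s=0$ and the mean vanishes. Otherwise, $\sigma_\gamma(y)=\mathbb E\sigma(y+\gamma u)$ satisfies

$$|\sigma_\gamma'(y)|=\frac{|\mathbb E[u(\sigma(y+\gamma u)-\sigma(y))]|}{|\gamma|}\le\frac{2\omega(|\gamma|)}{|\gamma|}.$$

Since $\mathbb Ez\sigma_\gamma(ag)=\mathbb Ez\sigma(g)=0$, we conclude that

$$\sqrt n\,|\mathbb Ez\Delta|\le2S\omega(\delta_n)\,\mathbb E|\sigma'(g)|\to0.$$

*The mean in part 1.* Put $X=ag+\gamma u$, $w=z+\zeta\sigma(g)$ and $\beta=s/\sqrt n$. Then $\sqrt n\,\mathbb Ez\Delta=sI_n(\sigma')$, where

$$I_n(\chi)=\mathbb E\Big[zw\psi(g)\int_0^1\chi\big(X+r\beta w\psi(g)\big)\,dr\Big].$$

For bounded continuous $\chi$, dominated convergence gives $I_n(\chi)\to\mathbb E[(\psi\chi)(\nu Z)]$ along every allowed sequence of parameters, and hence uniformly.

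Let $k=1$ if $\psi$ is clipped, and $k=2$ otherwise. Then $\sigma'$ differs from a bounded continuous function by a function of arbitrarily small $L^k(\mathbb R)$ norm. It therefore suffices to prove $|I_n(\chi)|\le C\|\chi\|_{L^k(\mathbb R)}$, since the same bound is clear for the limit.

For $k=2$, the inner integral is bounded by the uncentered Hardy–Littlewood maximal function of $\chi$ at $X$. As $X$ has bounded density, Cauchy–Schwarz and the $L^2$ maximal inequality give the bound.

For $k=1$, we have $|w\psi(g)|\le C(1+|z|+|g|)$. A change of variable gives

$$|I_n(\chi)|\le\int_{\mathbb R}\mathbb E\big[|z|\,\mathbf 1\{|r|\le C(1+|z|+|g|)\}\,|\chi(X+\beta r)|\big]\,dr.$$

Integrate first over $g$. On the indicated event its density is at most $C'\exp\{-c(|r|/C-1-|z|)_+^2\}$. What remains is $\|\chi\|_{L^1}$ times a bounded integral in $r$ and $z$. ∎

### A.4 Proof of Lemma 5.1

We prove by induction that $\Theta_j$ can be covered by $(A_j/r)^{k_j}$ balls of radius $r$, for $0<r\le A_j$. Here $k_j$ is constant and $A_j=O_P(1)$ is $\mathcal H_j$-measurable. This is clear for $j=1$.

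Condition on $\mathcal H_j$. It suffices to work on the event where $A_j$ is bounded by a fixed constant and $\nu_j\in[\bar\nu_j/2,2\bar\nu_j]$. Drop the index $j$, and put $Y=|g|+\sigma'(g)(|z|+|h|)$. Since $|\sigma(y)-\sigma(y')|\le2|y-y'|^\alpha$, we have, entrywise,

$$|h(\theta)-h(\theta')|\le2\|\theta-\theta'\|^\alpha Y^\alpha+2|U(p-p')|^\alpha.$$

The moment $\mathbb E(1+|z_1|)^2Y_1^{2\alpha}$ is bounded, because $2\alpha(1-\alpha)<1$. The operator norm of $U/\sqrt m$ on the span of $\mathcal P$ has bounded moments, because that span has dimension at most $m$. Hölder's inequality therefore gives

$$\|(1+|z|)(h(\theta)-h(\theta'))\|_{\rm av}\le K\|\theta-\theta'\|^\alpha,\qquad\mathbb EK\le C.$$

This proves the first estimate. It also exhibits the next set $\mathcal P$ as a Hölder image of $\Theta$ with an $O_P(1)$ constant, which continues the covering induction.

Given the sample, the symmetrization of $\mathbb G$ is sub-Gaussian for the metric $K\|\theta-\theta'\|^\alpha$. By (E2), for $\delta$ up to the bounded diameter of $\Theta$,

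$$\mathbb E\sup_{\|\theta-\theta'\|\le\delta}|\mathbb G(\theta)-\mathbb G(\theta')|\le C\int_0^{\delta^\alpha}\sqrt{1+\log_+(1/r)}\,dr\le C\delta^{3\alpha/4}.$$

Multiply by $\delta^{-\alpha/2}$ and sum over dyadic $\delta$. The sum converges, which proves the second estimate.

For the third, condition also on $\mathcal F$. This fixes $e$ and leaves $U$ standard Gaussian. The process $\langle e,Up\rangle$ is then Gaussian with canonical metric $\|p-p'\|$, and it vanishes at $0\in\mathcal P$. The same dyadic argument applies. ∎

### A.5 Proof of Lemma 5.2

Given the coordinate $g$, its perturbed value is normal with mean $y$ and standard deviation $s$, where

$$y=ag+\xi\sigma(g)\sigma'(g),\qquad s^2=\|p\|^2+\beta^2\sigma'(g)^2.$$

The function $k(y,s)=\mathbb E\sigma'(y+sZ)$ is positive, homogeneous of degree $\alpha-1$, and continuous on $\{s\ge0\}\setminus\{(0,0)\}$. Thus $k(y,s)\asymp(|y|+s)^{\alpha-1}$.

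We have $J=\mathbb E[\sigma'(g)k(y,s)]$. Near a parameter with $T>0$, the integrand is at most $C(\sigma'(g)+\sigma'(g)^\alpha)$. Dominated convergence gives continuity.

In the stated parameter range, $|\xi\sigma(g)\sigma'(g)|$ is at most $s/2$ if $|g|\le1$, and at most $|g|/4$ otherwise. Therefore

$$|y|+s\asymp|g|+\|p\|+|\beta||g|^{\alpha-1}.$$

The right side is always at least $\max(|g|,T)$, and is at most $3|g|$ when $|g|\ge T$. Consequently,

$$\mathbb E\big[|g|^{2\alpha-2}\mathbf 1\{|g|\ge T\}\big]\lesssim J\lesssim\mathbb E\big[|g|^{\alpha-1}\max(|g|,T)^{\alpha-1}\big].$$

Both expectations are of order $L(T)$. ∎

### A.6 Proof of Lemma 5.3

*Part 1.* Condition as in A.4 and drop the index $j$. Fix $\theta'$ with $T'=T(\theta')\in[m^{-2/3}/2,1]$. Call coordinate $i$ *good* if

$$T'/2\le|g_i|\le T',\qquad|g(\theta')_i|\ge(1+3^{1/\alpha})T'.$$

Given $g_i$ in this range, $g(\theta')_i$ is normal with standard deviation at least $\alpha T'$. The coordinates are therefore independently good with probability at least $cT'$.

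By Chernoff's bound, at least $cmT'/2$ coordinates are good, except with probability $e^{-c'm^{1/3}}$. An $m^{-3}$-net of $\Theta$ has polynomial size by A.4. So this holds for all relevant net points with probability tending to one.

Given $\theta$ as in the lemma, choose a net point $\theta'$ within distance $m^{-3}$. Then $|T(\theta)-T'|\le m^{-3/2}$. On the good coordinates $\sigma'(g_i)\lesssim m^{2/3}$, while $\|z\|$ and $\|U\|_{\rm op}$ (on the span of $\mathcal P$) are $O_P(\sqrt m)$. Hence, on those coordinates,

$$|g(\theta)_i-g(\theta')_i|\lesssim m^{-3/2}\ll T'.$$

It follows that $|h(\theta)_i|\ge3T'^\alpha$ and $|h_i|\le T'^\alpha$ there. For $|a'|\le2$, we conclude that

$$\|h(\theta)-a'h\|_{\rm av}^2\ge(c/2)T'^{1+2\alpha}\asymp T(\theta)^{2H}.$$

*Part 2.* Fix $M<\infty$, put $r=M\delta$, and work on the event $\{T_j\le r,\ a_j\in[3/4,2],\ |\zeta_j|\le1\}$. Since $\sigma(a_jg_j)=a_j^\alpha h_j$ is parallel to $h_j$,

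$$\|p_{j+1}\|\le\|\sigma(g_j')-\sigma(a_jg_j)\|_{\rm av}.$$

Use (6), and for a single coordinate put $Y=|u|+|z|+|h|$. Then

$$|g'-a_jg|\le rY\max\{1,(r/|g|)^{1-\alpha}\}.$$

We also have $|\sigma(y+s)-\sigma(y)|\le C\min\{|s|^\alpha,|s||y|^{\alpha-1}\}$. The squared difference in each coordinate is therefore bounded by a constant times

$$r^{2\alpha}Y^{2\alpha}(r/|g|)^{2\alpha(1-\alpha)}\mathbf 1\{|g|\le r\}+r^2Y^2|g|^{2\alpha-2}\mathbf 1\{|g|>r\}.$$

This envelope does not involve the random coefficients. Given $\nu_j$ near $\bar\nu_j$, its expectation is $O(r^{1+2\alpha})$. Markov's inequality, followed by $M\to\infty$, gives $\|p_{j+1}\|\lesssim\delta^H$. ∎

### A.7 Proof of Lemma 5.4

Since $q(1+H+\dots+H^{l-1})=2(1-H^l)$, equation (17) reads $\Psi=\min(\Psi_1,\Psi_2)$, where

$$\Psi_1(T)=\sqrt{d/m^{lq}}\ T^{2H^l-1},\qquad\Psi_2(T)=m^{(1-(l-1)q)/2}\,T^{2H^l-\alpha}.$$

Bernoulli's inequality $H^k\ge1-kq/2$ has two consequences. First, $\Psi_2(m^{-1/2})\le m^{-\alpha/2}$. Second, if $(l-1)q\le1$, then $H^{l-1}\ge1/2$, and so $2H^l-\alpha\ge1/2$.

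*Regime I.* If $d\ll m^{lq}$, then $\Psi_1\le\sqrt{d/m^{lq}}\to0$ on $(0,1]$. If $d\gg m^{lq}$, both $\Psi_1(1)$ and $\Psi_2(1)$ diverge, so any sufficiently slowly vanishing $\delta$ works.

*Regime II.* The equation $\Psi_2(T_*)=1$ has the solution

$$T_*=m^{-\frac{1-(l-1)q}{2(2H^l-\alpha)}},$$

which tends to zero and is at least $m^{-1/2}$. By the definition of $\lambda$, $\Psi_1(T_*)=\sqrt{d/m^\lambda}$. Therefore

$$\Psi(wT_*)=\min\Big\{\sqrt{d/m^\lambda}\ w^{-(1-2H^l)},\ w^{2H^l-\alpha}\Big\}.$$

The supremum over $w>0$ is a positive power of $d/m^\lambda$, which proves part 1. For part 2, take $\delta=wT_*$ with $w\to\infty$ sufficiently slowly.

*Regime III.* Only part 1 is at issue. The function $\Psi_2$ is monotone and $\Psi_2(m^{-1/2})\to0$. If $(l-1)q>1$, then also $\Psi_2(1)\to0$. If $(l-1)q=1$, then $\Psi_2(T)\le\sqrt T\le\sqrt\delta$. ∎
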